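# Breakdown of Outlier-Robust Gromov-Wasserstein: One Quarter for Graphs, One Third for Point Clouds

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust Gromov-Wasserstein (RGW) aligns two contaminated data sets after reweighting them optimistically inside Kullback-Leibler balls. No ball of finite radius can delete a sample, so outliers fade only as the radius $\rho$ grows. We ask what RGW computes in this regime. One would expect a largest common subspace. We prove, for all compact spaces, that the decay rate of RGW is given by a fractional relaxation of that problem, in which a sample can be removed halfway at half the price.

For generic point clouds, the relaxation is exact essentially up to the identifiability limit of one third outliers. For Erdős–Rényi graphs with adversarial nodes it is not. With a fixed marginal penalty, plan recovery has a sharp threshold at one quarter, above which the adversary dictates almost the whole matching. With penalty $\tau=e^{-s\rho}$ and $0\le s\le3$, the threshold is exactly $2/(4-s+\sqrt{16+s^2})$. Thus $\tau=e^{-3\rho}$ restores one third, and no smaller exponent does.

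## 1 Introduction

The Gromov-Wasserstein (GW) distance [13] aligns two data sets through their internal distances. In shape correspondence and graph alignment, the output of interest is the transport plan. Outliers distort this plan because GW must transport all of the mass.

Partial GW [4] and unbalanced GW [15] address the problem by relaxing the marginal constraints. Kong, Li, Tang and So [9] add a second mechanism. Their RGW model replaces an observed marginal $\mu$ by the most favorable $\alpha$ with $d_{\mathrm{KL}}(\mu,\alpha)\le\rho$, and penalizes the remaining mismatch with weight $\tau$. They bound its value from above and ask whether the plan can be recovered.

Their bound suggests the radius $\epsilon\,d_{\mathrm{KL}}(\mu_a,\mu_c)$, where $\epsilon$ is the outlier fraction and $\mu_a,\mu_c$ are the outlier and clean distributions. This radius is infinite when the outliers lie outside the clean support, as they do in subgraph alignment. In practice, they advise fixing $\tau$ and raising $\rho$ with the amount of contamination. Both suggestions lead to the same question:

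> *As the radius grows, which samples does RGW remove, and are they the outliers?*

Existing robustness guarantees for GW variants concern the value [5, 8, 9, 16]. In particular, Gong, Nietert and Goldfeld [8] prove that partial GW estimates the clean value at the minimax rate, and they explicitly leave the plan aside. A breakdown bound is known for optimistic reweighting of likelihoods [7].

In graph matching, the indefinite relaxation is exact on correlated random graphs without outliers [11], and Li [10] gives an efficient algorithm when a vanishing fraction of the nodes is corrupted. The closest work is by Ameen and Hajek [1], who let an adversary rewire a constant fraction of the nodes. Their guarantees for the maximum overlap estimator allow edge noise, which we do not treat. They assume that only one graph is corrupted and, for dense graphs, require a fraction below $0.065$ [1, Theorems 10 and 11]. We know of no earlier recovery threshold for the RGW plan.

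Our answer comes from combining a logarithmic constraint with a quadratic loss. Shrinking one of $n$ weights by $e^{-t}$ uses about $t/n$ of the radius. A conflict between two matches is reduced by $e^{-t}$ if one of them is shrunk by $e^{-t}$, but also if both are shrunk by $e^{-t/2}$. A large group of wrong matches can therefore be kept at half price, provided that they conflict only with each other.

**Our Contributions**

- We determine the decay rate of RGW for all compact spaces. It is the reciprocal of a fractional cover number.
- For generic point clouds, we prove exact recovery up to the identifiability limit, apart from $d$ points in dimension $d$.
- For random graphs with adversarial nodes on both sides, we find the sharp recovery threshold as a function of the two outlier counts and the hyperparameters. For dense graphs, the required radius does not depend on the graph size.
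- We show that raising $\rho$ at fixed $\tau$ can destroy a successful alignment, and give a rule for $\tau$ that prevents this.

## 2 Problem Formulation

This section recalls RGW, introduces fractional covers, and identifies the large-radius limit.

Let $X,Y$ be compact metric spaces with Borel probability measures $\mu,\nu$. Let $D$ and $\bar D$ be continuous symmetric kernels on $X$ and $Y$ that vanish on the diagonal, such as distances or adjacency matrices. For pairs $z=(x,y)$ and $z'=(x',y')$, put
$$L(z,z')=|D(x,x')-\bar D(y,y')|^2 .$$
We say that $z$ and $z'$ *conflict* if $L(z,z')>0$. A finite positive measure $\pi$ on $X\times Y$ has marginals $\pi_1,\pi_2$ and distortion $\mathcal E(\pi)=\iint L\,d\pi\,d\pi$. As in the algorithm of [9], the divergence between positive measures is $d_{\mathrm{KL}}(p,a)=\int\log\frac{dp}{da}\,dp-\int dp+\int da$.

### 2.1 Robust Gromov-Wasserstein and Fractional Covers

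**Definition 2.1** (RGW [9]). A triple $(\pi,\alpha,\beta)$ is *feasible* if $\pi\ge0$ and $\alpha,\beta$ are probability measures with $d_{\mathrm{KL}}(\mu,\alpha)\le\rho_1$ and $d_{\mathrm{KL}}(\nu,\beta)\le\rho_2$. The value $\mathrm{GW}^{\mathrm{rob}}_{\rho_1,\rho_2}(\mu,\nu)$ is the infimum over feasible triples of
$$F(\pi,\alpha,\beta)=\mathcal E(\pi)+\tau_1d_{\mathrm{KL}}(\pi_1,\alpha)+\tau_2d_{\mathrm{KL}}(\pi_2,\beta).$$

**Definition 2.2** (Cover). A *cover* is a lower semicontinuous function $u:X\times Y\to[0,1]$ with $\min u=0$ such that $u(z)+u(z')\ge1$ whenever $z,z'$ conflict. Write $u_1(x)=\min_yu(x,y)$ and $u_2(y)=\min_xu(x,y)$. Given $r_1,r_2>0$, define
$$\operatorname{cost}(u)=\max\Big\{\frac1{r_1}\int u_1\,d\mu,\ \frac1{r_2}\int u_2\,d\nu\Big\},\qquad \theta=\inf_u\operatorname{cost}(u).$$

If $u$ takes only the values $0$ and $1$, its zero set is a partial isometry and the two integrals are the unmatched masses. Minimizing over such $u$ is the largest common subspace problem, in its classical association-graph form [2]. A general $u$ is a fractional vertex cover of the conflict graph.

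### 2.2 The Large-Radius Limit

**Theorem 2.3.** *Fix $\tau_1,\tau_2,r_1,r_2>0$. Then*
$$\lim_{R\to\infty}-\frac1R\log\mathrm{GW}^{\mathrm{rob}}_{r_1R,\,r_2R}(\mu,\nu)=\frac1\theta\in(0,\infty].$$
*If $X,Y$ are finite, $\theta>0$, and $\pi^R$ are optimal plans, then every limit point of $\min\{1,-\frac{\theta}{R}\log\pi^R\}$ is a cover of minimum cost.*

The proof is in Appendix B.

**Remark 2.4.** Fractional vertex covers have a well-known half-integral structure [14]. On finite spaces, $u$ is the average over $t\in(0,\frac12)$ of $\frac12(\mathbf 1_{u>t}+\mathbf 1_{u>1-t})$, which is a cover for almost every $t$. Such a cover consists of an isometric core at level $0$, a layer at level $\frac12$ that need only agree with the core, and discarded pairs at level $1$.

The middle layer matters even without an adversary. Take any two graphs with uniform weights and non-isolated nodes $x_0,y_0$. Use $(x_0,y_0)$ as the core, and put every other pair that agrees with it at level $\frac12$. These pairs reach all remaining nodes, so $\theta<\frac12$ when $r_1=r_2=1$. Hence $\mathrm{GW}^{\mathrm{rob}}_{\rho,\rho}\le e^{-2\rho}$ for large $\rho$, however unrelated the graphs are.

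## 3 Recovery Guarantees

### 3.1 Problem Setup

Both data sets contain a copy of a clean set $C$ of size $N$. We label the copies so that the true correspondence is the identity, and write
$$X=C\sqcup O_1,\qquad Y=C\sqcup O_2,\qquad |O_i|=k_i,\qquad k_1\le k_2 .$$
The outliers may depend arbitrarily on the clean data. The measures $\mu,\nu$ are uniform. Put $n_i=N+k_i$ and $\epsilon_i=k_i/n_i$.

We take $\rho_i=\epsilon_iR$. This is the radius suggested in [9], with the infinite divergence replaced by a large number $R$. A plan *assigns $x$ to $y$* if $\pi_{xy}>\frac12\pi_1(x)$. In that case, the usual row-wise maximum also returns $y$.

### 3.2 Partial Shape Correspondence

Let $X,Y\subset\mathbb R^d$, $d\ge2$, carry the Euclidean distance. Call $C$ *generic* if its pairwise distances are distinct and no hyperplane contains $d+1$ of its points. An i.i.d. sample from a density is almost surely generic.

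**Theorem 3.1.** *Suppose that $C$ is generic, $k_1\ge1$, and $k_1+k_2<N-d$. Fix any outliers and any $\tau_1,\tau_2>0$. For all sufficiently large $R$, every optimal plan assigns every clean point to itself. Its total mass on pairs $x\ne y$ is at most $e^{-(1-o(1))R}$.*

The condition is optimal up to the term $d$. If $k_1+k_2=N$, split $C=P\sqcup Q$ with $|Q|=k_1$, and take $O_1=Q-v$ and $O_2=P+v$ for a small vector $v\ne0$. Then $P\cup O_1$ is another generic set of $N$ points, and its translate by $v$ lies in $Y$. The data have two valid explanations with no pair in common. For $k_1=k_2$, this identifiability limit is $\epsilon_1=\epsilon_2=\frac13$.

### 3.3 Subgraph Alignment

Now let $D,\bar D$ be adjacency matrices whose restrictions to $C$ both equal a random graph $G\sim G(N,q)$. A *contamination* is any choice of the edges incident to outliers. We assume that
$$q\le\tfrac12,\qquad Nq/\log N\to\infty,\qquad k_1+k_2\le N,$$
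and write $\tau_1=\tau_2=e^{-\lambda R}$ with $\lambda\ge0$.

**Theorem 3.2.** *For every $\delta\in(0,1)$ there is $M_\delta$ such that, with probability $1-o(1)$, the following hold simultaneously for all $R\ge M_\delta\log(1/q)$ and all $\lambda\ge0$.*

*(a) Suppose that*
$$k_1\le\min\Big\{1,\frac{1+\lambda}2\Big\}(N-k_2)-\delta N .$$
*For every contamination, every optimal plan assigns at least $N-k_1-k_2-\delta N$ clean nodes to themselves. So does the plan of every feasible triple with $F\le2e^{-(1+\lambda)R}$.*

*(b) Suppose that*
$$k_1\ge\frac{1+\lambda}2(N-k_2)+\delta N .$$
*There are a contamination and an injection $\sigma:X\to Y$ without fixed points, neither depending on $R$ or $\lambda$, such that every optimal plan assigns $x$ to $\sigma(x)$ for all but $\delta N$ nodes $x\in X$.*

The last sentence of (a) gives a certificate for the output of any solver, including the BPALM method of [9]. For a fixed penalty and a growing radius, $\lambda\to0$ and the threshold is $2k_1+k_2=N$. The identifiability limit is still $k_1+k_2=N$ (Appendix D.4).

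To see where the gap comes from, let both graphs have $n$ nodes and $\epsilon n$ outliers. The true plan reaches objective $e^{-t}$ with radius about $\epsilon t$. The adversary chooses a false bijection that matches the outliers of each graph to clean nodes of the other. It controls enough edges to make these $2\epsilon n$ pairs agree with the entire bijection. The remaining pairs can then be kept at half price, with radius about $(1-2\epsilon)t/2$. This is cheaper exactly when $\epsilon>\frac14$.

The attack fails in $\mathbb R^d$, because $d+1$ affinely independent matches determine all matches that agree with them.

### 3.4 Selection of Hyperparameters

For graphs of equal size, the threshold depends on the hyperparameters through a single ratio. Define
$$\epsilon^*(s)=\frac{2}{4-s+\sqrt{16+s^2}},\qquad 0\le s\le3 .$$
This function increases from $\epsilon^*(0)=\frac14$ to $\epsilon^*(3)=\frac13$.

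**Corollary 3.3.** *Let $n_1=n_2=n$ and $k_1/n\to\epsilon\in(0,\frac13)$. Take $\rho_1=\rho_2=\rho$ and $\tau_1=\tau_2=e^{-s\rho}$. Fix $\delta\in(0,1)$. With probability $1-o(1)$, for all $\rho\ge M_{\delta/3}\log(1/q)$ and $s\in[0,3]$:*

- *If $\epsilon\le\epsilon^*(s)-\delta$, every optimal plan assigns at least $(1-3\epsilon-\delta)n$ nodes correctly, under every contamination.*
- *If $\epsilon\ge\epsilon^*(s)+\delta$, every optimal plan assigns at most $\delta n$ nodes correctly, under a contamination that does not depend on $\rho$ or $s$.*

The rule $\tau=e^{-3\rho}$ therefore reaches the identifiability limit without knowledge of $\epsilon$.

The corollary also shows that a larger radius can hurt. Fix $q$ and $\epsilon\in(\frac14,\frac13)$, choose a large constant $\rho_0$, and keep $\tau=e^{-3\rho_0}$ fixed. On one and the same pair of graphs, RGW recovers a positive fraction of the nodes at radius $\rho_0$ and almost none at a sufficiently larger constant radius.

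**Remark 3.4.** The order of the arguments in the KL constraint is responsible for the loss. With the constraints $d_{\mathrm{KL}}(\alpha,\mu)\le\log(n_1/N)$ and $d_{\mathrm{KL}}(\beta,\nu)\le\log(n_2/N)$, every optimal plan assigns at least $N-k_1-k_2-\delta N$ nodes correctly, with high probability and for any positive penalties. This version requires knowing $N$.

## 4 Conclusion

At large radius, RGW solves a fractional relaxation of the largest common subspace problem. Rigidity makes the relaxation exact for generic point clouds. On random graphs it lowers the breakdown point from one third to one quarter, unless the penalty shrinks exponentially with the radius.

Our recovery results assume that the clean parts agree exactly. We do not show that BPALM reaches a global minimizer, and our constants do not cover the small radii used in the experiments of [9]. The threshold at small radius, or with edge noise, remains to be determined.

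## A Organization of the Appendix

- Appendix B proves Theorem 2.3.
- Appendix C proves Theorem 3.1.
- Appendix D proves Theorem 3.2 and its consequences.

We repeatedly use the following elementary inequalities, valid for $p,a\ge0$:
$$p\log\frac pa-p+a\ \ge\ (\sqrt p-\sqrt a)^2\ \ge\ \max\Big\{\frac a2-p,\ \frac p2-a\Big\}.\tag{1}$$

## B Proof of the Large-Radius Limit in Section 2.2

The second half of the proof borrows two ideas from large deviations: constructing a rate function from a base of open sets [6, Section 4.1], and passing from rescaled relative entropy to the integral of that function [12].

**From a cover to a plan.** Let $u$ be a cover, and let $\kappa>0$ satisfy $\kappa\operatorname{cost}(u)<1$. For a lower semicontinuous function on a product of compact metric spaces, the partial minima are lower semicontinuous and are attained by Borel maps [3, Proposition 7.33]. Choose such maps with $u(x,\phi(x))=u_1(x)$ and $u(\psi(y),y)=u_2(y)$, and choose $z_0$ with $u(z_0)=0$. Set
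$$\pi=Z^{-1}e^{-\kappa Ru}\big(\delta_{z_0}+(\mathrm{id},\phi)_\#\mu+(\psi,\mathrm{id})_\#\nu\big),\qquad\alpha=\pi_1,\quad\beta=\pi_2,$$
where $Z\in[1,3]$ makes $\pi$ a probability measure.

Since $\alpha\ge\frac13e^{-\kappa Ru_1}\mu$, for large $R$ we have
$$d_{\mathrm{KL}}(\mu,\alpha)\le\kappa R\int u_1\,d\mu+\log3\le r_1R .$$
The same argument applies to $\beta$, so the triple is feasible. The cover inequality gives $F=\mathcal E(\pi)\le9\|L\|_\infty e^{-\kappa R}$. Hence the lower limit in the theorem is at least $1/\theta$.

**From plans to a cover.** Let $\kappa>0$ and $R_j\to\infty$. Suppose that feasible triples $(\pi^j,\alpha^j,\beta^j)$ have objective $F_j\le e^{-(\kappa-o(1))R_j}$. By (1), the total mass of $\pi^j$ eventually lies in $[\frac14,3]$.

Fix a countable base of $X\times Y$. Along a subsequence,
$$\ell(U)=\lim_j\frac{-\log\pi^j(U)}{\kappa R_j}\in[0,\infty]$$
exists for every basic set $U$. The function $I(z)=\sup_{U\ni z}\ell(U)$ is lower semicontinuous. Covering a compact set $S$ by finitely many basic sets gives
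$$\liminf_j\frac{-\log\pi^j(S)}{\kappa R_j}\ge\min_SI.\tag{2}$$
In particular, $\min I=0$.

If $z,z'$ conflict, they have basic neighborhoods with $L\ge c>0$ on $U\times U'$. Then $c\,\pi^j(U)\pi^j(U')\le F_j$, so $I(z)+I(z')\ge1$. Thus $u=\min\{I,1\}$ is a cover.

For compact $S\subset X$, (1) gives $\alpha^j(S)\le2\pi^j(S\times Y)+2F_j/\tau_1$. Together with (2), this yields
$$\liminf_j\frac{-\log\alpha^j(S)}{\kappa R_j}\ge\min_Su_1 .$$
For a finite Borel partition $\mathcal P$ of $X$, the data-processing inequality gives
$$r_1R_j\ge\sum_{P\in\mathcal P}\mu(P)\log\frac{\mu(P)}{\alpha^j(\overline P)} .$$
Therefore $r_1\ge\kappa\sum_P\mu(P)\min_{\overline P}u_1$. Let the mesh tend to zero. Lower semicontinuity and Fatou's lemma give $r_1\ge\kappa\int u_1\,d\mu$. The same holds on $Y$, so
$$\theta\le\operatorname{cost}(u)\le1/\kappa .$$
Hence the upper limit in the theorem is at most $1/\theta$.

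For finite spaces with $\theta>0$, apply this argument to optimal triples, with $\kappa=1/\theta$ and the base of singletons. It shows that each limit point in the statement is a cover of cost at most $\theta$. ∎

## C Proof of the Recovery Guarantee in Section 3.2

Take $r_i=\epsilon_i$. Then $\operatorname{cost}(u)=\max_ic_i/k_i$, where $c_i$ is the sum of the values of $u_i$. Let $j=|O_1\cap O_2|$. The cover $u^*(x,y)=\mathbf 1_{x\ne y}$ has $c_i=k_i-j$, so $\theta\le1$. We show that any minimum-cost cover $u$ equals $u^*$. Note that $u$ satisfies $c_1\le k_1$.

**The low levels determine an isometry.** Let $t$ be the least number for which $\{x:u_1(x)\le t\}$ affinely spans $\mathbb R^d$. At most $d$ clean points have $u_1<t$. Hence $k_1\ge c_1\ge(N-d)t$, and $t<\frac12$ because $N-d>2k_1$.

Choose affinely independent $x_0,\dots,x_d$ and points $y_0,\dots,y_d$ with $u(x_l,y_l)\le t$. These pairs do not conflict, so an isometry $g$ of $\mathbb R^d$ sends each $x_l$ to $y_l$. A pair with $u(x,y)<1-t$ conflicts with none of them. The distances to $y_0,\dots,y_d$ determine a point, so such a pair satisfies $y=g(x)$.

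**The isometry is the identity.** If $g$ sends $d+1\ge3$ clean points into $C$, distinctness of distances forces it to preserve each two-element subset of these points. It then fixes all of them, so $g=\mathrm{id}$.

Otherwise, at least $N-d-k_2>k_1$ clean points have $g(x)\notin Y$, and hence $u_1(x)\ge1-t$. This gives the contradiction
$$c_1\ge t(N-d)+(1-2t)(N-d-k_2)>2tk_1+(1-2t)k_1=k_1 .$$

**The cover is integral.** We now have $u\ge1-t$ off the diagonal. A clean point with $u_2<t$ therefore also has $u_1<t$. Consequently, for $i=1,2$,
$$c_i\ge t(N-d)+(1-t)(k_i-j).$$
If $t>0$, both sums exceed those of $u^*$, which is impossible. So $t=0$ and $u=1$ off the diagonal. Then $c_i=k_i-j+\sum_{x\in X\cap Y}u(x,x)$, and optimality gives $u=u^*$.

If $\theta>0$, Theorem 2.3 shows that the diagonal entries of any optimal plans are $e^{-o(R)}$, while all other entries are at most $e^{-(1-o(1))R/\theta}$. This proves the theorem in that case.

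If $\theta=0$, then $X=Y$ and the optimal value is zero. An optimal plan has conflict-free support and strictly positive marginals $\alpha,\beta$. The indicator of the complement of its support is a cover of cost zero, so it equals $u^*$. ∎

## D Proof Details for Subgraph Alignment

Throughout, $N$ is sufficiently large and
$$h=N-k_2,\qquad\eta=\frac{\delta^2}{50},\qquad m=\lceil\eta N\rceil,\qquad K=\frac{64}{\eta^2q}.$$
Since $q\le\frac12$, we can choose $M_\delta$ so that $R\ge\frac2\eta\log(29K)$. Note that $n_i\le2N$.

### D.1 Three Lemmas

Each lemma also holds with rows and columns exchanged. The first limits how much mass the ambiguity set can remove.

**Lemma D.1.** *Let a feasible triple satisfy $F\le2e^{-\kappa R}$ with $\kappa>\lambda$. Let $\ell:X\to[0,\kappa-\lambda]$ satisfy $N\pi_1(x)\le6Ke^{-\ell(x)R}$ whenever $\ell(x)>0$. Then $\sum_x\ell(x)\le k_1+\eta N$.*

*Proof.* By (1), $\alpha(x)\le2\pi_1(x)+2\Delta(x)$, where $\Delta\ge0$ and
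$$\sum_x\Delta(x)=d_{\mathrm{KL}}(\pi_1,\alpha)\le2e^{-(\kappa-\lambda)R}.$$
Separating the nodes with $\ell=0$, we get $\sum_xe^{\ell(x)R}\alpha(x)\le1+24K+4\le29K$. Jensen's inequality gives
$$\frac R{n_1}\sum_x\ell(x)-d_{\mathrm{KL}}(\mu,\alpha)=\sum_x\mu(x)\log\frac{e^{\ell(x)R}\alpha(x)}{\mu(x)}\le\log(29K).$$
Now use $d_{\mathrm{KL}}(\mu,\alpha)\le k_1R/n_1$ and the lower bound on $R$. ∎

For $U,U'\subset X$ and maps $\phi:U\to Y$ and $\phi':U'\to Y$, let $\operatorname{conf}(\phi,\phi')$ count the $(x,x')\in U\times U'$ for which $(x,\phi(x))$ and $(x',\phi'(x'))$ conflict. The second lemma passes from maps to plans.

**Lemma D.2.** *Let $\mathcal E(\pi)\le2e^{-\kappa R}$ and $S,S'\subset X\times Y$. Suppose that each row in $U$ has mass at least $a/N$ in $S$, and each row in $U'$ has mass at least $a'/N$ in $S'$. If $\operatorname{conf}(\phi,\phi')\ge2N^2/K$ for all maps on $U,U'$ with graphs in $S,S'$, then $aa'\le Ke^{-\kappa R}$.*

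*Proof.* Assume $aa'>0$. Draw all values $\phi(x)$ and $\phi'(x')$ independently, proportionally to the corresponding rows of $\pi|_S$ and $\pi|_{S'}$. The expected number of conflicts is at most $N^2\mathcal E(\pi)/(aa')$. ∎

The third lemma supplies the conflicts. A *position* is a set of two distinct nodes. Consider random graphs on $X$ and $Y$ in which every position is filled, by a deterministic rule, with a member of a family of independent Bernoulli$(q)$ variables. Assume that each variable fills at most two positions in each graph. Call $(x,y)$ and $(x',y')$ *tied* if $\{x,x'\}$ and $\{y,y'\}$ are positions filled with the same variable.

**Lemma D.3.** *With probability $1-o(1)$, the following holds for all $\phi,\phi'$. If at least $\eta^2N^2/2$ elements $(x,x')\in U\times U'$ have $x\ne x'$ and give untied pairs, then $\operatorname{conf}(\phi,\phi')\ge2N^2/K$.*

*Proof.* Fix $\phi,\phi'$. Form an auxiliary graph whose vertices are the variables and the constant $0$. For each $(x,x')$ in the statement, join the variable $D(x,x')$ to the variable or constant $\bar D(\phi(x),\phi'(x'))$. There are no loops. A variable occurs as $D(x,x')$ for at most four ordered pairs, so at least $\eta^2N^2/8$ vertices are non-isolated. A maximal spanning forest thus has $b\ge\eta^2N^2/16$ edges.

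Root each tree, at the constant if it is present, and reveal the variables outward from the roots. Each child differs from its parent with conditional probability at least $q$. The number of conflicts therefore stochastically dominates $\operatorname{Bin}(b,q)$. By the Chernoff bound, it is at least $bq/2\ge2N^2/K$ except with probability $e^{-bq/8}$.

There are at most $(2N+1)^{4N}$ choices of the two partial maps. Since $Nq/\log N\to\infty$, a union bound completes the proof. ∎

### D.2 Proof of Theorem 3.2(a)

Put $\kappa=1+\lambda$.

**The true plan.** Let $\pi$ be uniform on the diagonal of $C$. Let $\alpha$ give mass $e^{-R}/n_1$ to each outlier and spread the rest uniformly on $C$. Each clean node receives at least $1/n_1$, so $d_{\mathrm{KL}}(\mu,\alpha)\le\epsilon_1R$. Since $\epsilon_1\le\frac12$,
$$d_{\mathrm{KL}}(\pi_1,\alpha)=-\log(1-\epsilon_1e^{-R})\le e^{-R}.$$
Define $\beta$ in the same way. This feasible triple has $F\le2e^{-\kappa R}$, so it suffices to treat an arbitrary feasible triple satisfying that bound.

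**Wrong matches create conflicts.** Apply Lemma D.3 to the clean pair $(G,G)$. The resulting event does not depend on the contamination. If $\psi$ has no fixed point, a tie between $(x,\psi(x))$ and $(x',\psi'(x'))$ requires $x'=\psi(x)$. Hence
$$\operatorname{conf}(\psi,\psi')\ge2N^2/K\tag{3}$$
whenever $\psi,\psi'$ map sets of at least $m$ clean nodes into $C$ and $\psi$ has no fixed point.

*Claim.* Let $U\subset C$ with $|U|\ge k_2+3m$, and let $\phi:U\to Y$ have no fixed point. Let $\phi'$ be either $\phi$ or the identity on a set of at least $m$ clean nodes. Then $\operatorname{conf}(\phi,\phi')\ge2N^2/K$.

If $\phi$ sends at least $m$ nodes into $C$, restrict it to those nodes and use (3). Otherwise, it sends more than $k_2+2m$ nodes into $O_2$. Pairing nodes within fibers leaves at most $k_2$ unpaired. So there are $m$ disjoint two-element sets $\{x,\psi(x)\}$ with $\phi(x)=\phi(\psi(x))$.

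Apply (3) to $\psi$ and the identity on the domain of $\phi'$. This gives at least $2N^2/K$ choices of $(x,x')$ with $D(x,x')\ne D(\psi(x),x')$. These two entries cannot both equal $\bar D(\phi(x),\phi'(x'))$. Each choice thus gives a conflict at $(x,x')$ or at $(\psi(x),x')$. These conflicts are distinct by disjointness, which proves the claim.

**Counting correct assignments.** Among clean nodes, let $a/N$ be the $(k_2+3m)$-th largest value of $\pi_1(x)-\pi_{xx}$, and let $b/N$ be the $m$-th largest value of $\pi_{xx}$. These are defined because $h\ge\delta N$. The claim and Lemma D.2 give
$$a^2\le Ke^{-\kappa R},\qquad ab\le Ke^{-\kappa R}.$$

Define $t\in[0,\kappa/2]$ by letting $e^{-tR}$ be the point of $[e^{-\kappa R/2},1]$ nearest to $b$. Then $a\le Ke^{-(\kappa-t)R}$, by the first inequality if $t=\kappa/2$ and by the second otherwise. Also, $b\le e^{-tR}$ if $t>0$.

Call a clean node *regular* if $\pi_1(x)-\pi_{xx}\le a/N$ and $\pi_{xx}\le b/N$. There are $h'\ge h-5\eta N$ regular nodes, and each has $N\pi_1(x)\le a+b$. Suppose that $f$ of them are not assigned to themselves. These $f$ nodes have $N\pi_1(x)\le2a$.

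Apply Lemma D.1 with $\ell=\min\{1,\kappa-t\}$ on these $f$ nodes, $\ell=\min\{1,t\}$ on the other regular nodes, and $\ell=0$ elsewhere. It gives
$$(h'-f)\min\{1,t\}+f\min\{1,\kappa-t\}\le k_1+\eta N .$$
The left side is concave in $t$, so the inequality also holds at one endpoint of $[0,\kappa/2]$. At $\kappa/2$, the hypothesis makes the left side at least $k_1+(\delta-5\eta)N$, which is too large. At $0$, it equals $f$.

Hence $f\le k_1+\eta N$, and at least $h'-f\ge N-k_1-k_2-6\eta N$ nodes are assigned correctly. ∎

### D.3 Proof of Theorem 3.2(b)

The hypotheses imply $h\ge k_1\ge\delta N$.

**Step 1: The contamination.** Fix disjoint sets $P,Q\subset C$ with $|P|=k_2$ and $|Q|=k_1$. Put $J=O_1\cup P$ and $H=C\setminus P$. Fix in advance any injection $\sigma:X\to Y$ without fixed points such that
$$\sigma(O_1)=Q,\qquad\sigma(P)=O_2,\qquad\sigma(H)\subset C\setminus Q .$$
One exists because $2\le h\le N-k_1$.

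If a position $e\subset X$ meets $J$, then at least one of $e$ and $\sigma(e)$ contains an outlier. If exactly one does, fill it with the clean variable of the other. If both do, fill them with a common new variable. Fill all remaining non-clean positions with separate new variables. Each variable then fills at most two positions in each graph.

Lemma D.3 applies to the joint law of all these variables. So, with probability $1-o(1)$ over $G$, the new variables can be chosen so that its conclusion holds for both rows and columns.

Partition $X\times Y$ into five classes:

- $T$, the diagonal of $C$;
- $A$, the graph of $\sigma$ on $J$;
- $B$, the graph of $\sigma$ on $H$;
- $W_1$, the remaining pairs with first coordinate in $O_1$;
- $W_2$, all other pairs.

By construction, no pair in $A$ conflicts with a pair in $A\cup B$.

**Step 2: The ties.** Positions $e\subset X$ and $e'\subset Y$ share a variable only in three cases:

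1. $e'=e\subset C$.
2. $e'=\sigma(e)$ and $e$ meets $J$.
3. Both copy the same clean position $\sigma(e)$, so that $e'=\sigma^2(e)$.

In the third case, $\sigma(e)$ has one node in $Q$ and one in $P$. Thus $e=\{o,x\}$ with $o\in O_1$, $x\in C$ and $\sigma^2(x)\in O_2$. Since $\sigma$ has no fixed point, $(o,\sigma^2(o))\in W_1$ and $(x,\sigma^2(x))\in W_2$.

Tied pairs $(x,y),(x',y')$ therefore satisfy $\{y,y'\}=\{\sigma^j(x),\sigma^j(x')\}$, with $j=0,1,2$ in the three cases. For a given $(x,y)$, at most three ties are crossed, meaning that $y=\sigma^j(x')$ and $y'=\sigma^j(x)$. Every other tie joins the classes
$$TT,\qquad AA,\qquad AB,\qquad\text{or}\qquad W_1W_2 .$$
Call these four unordered combinations *linked*. Since $m(m-4)\ge\eta^2N^2/2$, Lemma D.3 applies to any two maps, on $m$ rows each or on $m$ columns each, whose graphs lie in unlinked classes.

**Step 3: A cheap false plan.** Define $\kappa$ and $\zeta=\kappa-\lambda$ by
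$$h\kappa/2+(k_2-k_1)\zeta=k_2.\tag{4}$$
The left side increases in $\kappa$ with slope at most $N$. At $\kappa=1+\lambda$, it is at most $k_2-\delta N$. Hence $\zeta\ge1+\delta$, and (4) gives $h\kappa/2\le k_1\le h$. In summary,
$$\kappa/2\le1<1+\delta\le\zeta\le\kappa\le2.\tag{5}$$

Let $\pi$ give mass $e^{-\kappa R/2}/n_1$ to each pair in $B$, and spread the rest of a unit mass uniformly on $A$. Each pair in $A$ receives at least $1/n_1$. With $\alpha=\pi_1$, we have
$$d_{\mathrm{KL}}(\mu,\alpha)\le\frac{h\kappa R}{2n_1}\le\epsilon_1R .$$

Let $\beta$ equal $e^{-\zeta R}/n_2$ at each node outside $\sigma(X)$, and $(1-p)\pi_2$ on $\sigma(X)$, where $p=(k_2-k_1)e^{-\zeta R}/n_2$. Since $1-p\ge n_1/n_2$, (4) gives $d_{\mathrm{KL}}(\nu,\beta)\le\epsilon_2R$.

The triple is feasible. Moreover, $\mathcal E(\pi)\le\pi(B)^2\le e^{-\kappa R}$ and $d_{\mathrm{KL}}(\pi_2,\beta)=-\log(1-p)\le e^{-\zeta R}$. Every optimal triple therefore has $F\le2e^{-\kappa R}$. From now on, let $\pi$ be optimal.

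**Step 4: Column masses.** For each class $S$, let $a_S/N$ be the $m$-th largest column sum of $\pi|_S$. Step 2 and Lemma D.2 give
$$a_Sa_{S'}\le Ke^{-\kappa R}\qquad\text{for unlinked }S,S'.\tag{6}$$
Call whichever of $T,A$ has the larger $a_S$ the *leader*, breaking a tie arbitrarily. Let $e^{-tR}$ be the point of $[e^{-\kappa R/2},1]$ nearest to $\max\{a_T,a_A\}$. Then:

- $a_B,a_{W_1},a_{W_2}\le Ke^{-\kappa R/2}$, by (6) with $S=S'$.
- If $t>0$, all five values are at most $Ke^{-tR}$.
- Every class not linked with the leader has $a_S\le Ke^{-(\kappa-t)R}$. This follows from (6) if $t<\kappa/2$, and from the previous item otherwise.

Call a column *regular* if its mass in each class $S$ is at most $a_S/N$. Fewer than $5\eta N$ columns are irregular. If $\ell:Y\to[0,\zeta]$ satisfies the hypothesis of Lemma D.1 on regular columns, we can apply that lemma after setting $\ell$ to zero on the others. Since $\zeta\le2$, the original $\ell$ satisfies
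$$\sum_y\ell(y)\le k_2+11\eta N.\tag{7}$$
Put $\omega=\min\{\zeta,\kappa-t\}$. By (5), $\omega\ge\zeta-t$ and $\omega\ge\kappa/2\ge t$.

**Step 5: The leader is $A$.** Suppose that it is $T$. Columns in $O_2$ contain no pair of $T$, so we may take $\ell=t$ on $C$ and $\ell=\omega$ on $O_2$. Then
$$\sum_y\ell(y)\ge Nt+k_2(\zeta-t)\ge k_2\zeta\ge k_2+\delta^2N,$$
which contradicts (7).

**Step 6: The plan follows $\sigma$.** Put $w=Ke^{-(\kappa-t)R}/N$. The classes $T,W_1,W_2$ are not linked with $A$. A regular column therefore has mass at most $3w$ outside the graph of $\sigma$.

Call $x$ *weak* if $\pi_{x\sigma(x)}\le3w$, and let $f$ be the number of weak nodes. Take $\ell=\omega$ outside $\sigma(X)$ and on the images of weak nodes. On the remaining columns, take $\ell=t$ in $\sigma(J)$ and $\ell=\kappa/2$ in $\sigma(H)$. Step 4 shows that (7) applies, so
$$(k_1+k_2)t+h\kappa/2+(k_2-k_1)\omega+f(\omega-\kappa/2)\le k_2+11\eta N .$$
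Using (4) and $\omega\ge\zeta-t$, we obtain
$$2k_1t+f(\omega-\kappa/2)\le11\eta N .$$
Both terms are nonnegative and $k_1\ge\delta N$. Hence $t\le11\eta/(2\delta)<\delta/2$. By (5), $\omega-\kappa/2\ge\delta/2$, and so $f\le22\eta N/\delta$.

Finally, $t<\kappa/2$ implies $a_A\ge e^{-tR}$. Since $A$ is a matching, $m$ rows have mass at least $e^{-tR}/N$ in $A$. Apply Lemma D.2 to rows. For each of $T,W_1,W_2$, it shows that fewer than $\eta N$ rows have mass above $w$ in that class.

Outside these rows, every node $x$ that is not weak is assigned to $\sigma(x)$. The number of exceptions is at most $(22\eta/\delta+3\eta)N\le\delta N$. ∎

### D.4 Proof and Discussion of Corollary 3.3 and Remark 3.4

**Corollary 3.3.** Here $R=\rho/\epsilon_1\ge\rho$ and $\lambda=s\epsilon_1\le1$. Direct substitution gives
$$k_1-\frac{1+\lambda}2(N-k_2)=\frac n2\,g(\epsilon_1),\qquad g(x)=2sx^2+(4-s)x-1 .$$
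For $s\in[0,3]$, we have $g'\ge1$ on $[0,\infty)$, and the positive root of $g$ is $\epsilon^*(s)$. Apply Theorem 3.2 with $\delta/3$. ∎

**Remark 3.4.** Consider a conflict-free set of pairs that meets at least $N$ rows. At least $N-k_1$ of these rows are clean. By the claim in Appendix D.2, fewer than $k_2+3m$ clean rows contain a wrong pair. So at least $N-k_1-k_2-\delta N$ rows contain their true pair and no other.

Under the constraints of Remark 3.4, the uniform measures on $C$ are feasible, so the optimal value is zero. Every optimal plan then has conflict-free support and $\pi_1=\alpha$. Since $d_{\mathrm{KL}}(\alpha,\mu)\ge\log(n_1/|\operatorname{supp}\alpha|)$, this support meets at least $N$ rows, and the previous paragraph applies. ∎

**Identifiability.** The same count shows that every maximum common induced subgraph contains at least $N-k_1-k_2-\delta N$ true pairs, including on the instances where RGW fails. At $k_1+k_2=N$, the construction in Appendix D.3 has $|J|=N$, and the positions inside $J$ carry distinct variables. Thus $\sigma|_J$ matches a second pair of identical copies of $G(N,q)$ and shares no pair with the true correspondence.
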